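\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\N}{\mathcal N}
\newcommand{\toD}{\stackrel{D}{\longrightarrow}}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\newcommand{\Pb}{\Psi_{\beta\beta}}
\newcommand{\Pw}{\Psi_{W_\beta W_\beta}}
\newcommand{\pw}{\psi_{W_\beta w_\alpha}}
\newcommand{\Pbc}{\Psi_{\rm BC}}
\newcommand{\ivw}{\hat\theta_{\rm IVW}}
\newcommand{\bee}{\hat\theta_{\rm BEE}}
\newcommand{\vt}{\vartheta}
\newcommand{\tS}{\widetilde\Sigma}

\begin{document}

\title{\bf A short proof, with corrections, of the limit theorems for multivariable Mendelian randomization with many weak instrumental variables}
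\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mendelian randomization (MR) estimates causal effects from genetic summary statistics, often with thousands of weak instrumental variables. The two main theorems of Yang, Lorincz-Comi and Zhu (2023) describe the inverse-variance weighted estimate and its bias-corrected version, MRBEE, in seven regimes for the number of instruments $m$ and the sample size $n$. We derive all seven from one central limit theorem that places no restriction on $m/n$. First, if the estimation errors are independent and normal, as the original proof takes them to be, one application of Lyapunov's theorem yields the original formulas. Second, under the individual-level conditions actually stated, the errors are dependent, and we give a short martingale proof that needs only eighth moments. In that model some of the original formulas are false. A variance term is missing when the cohorts differ, and the formulas for MRBEE beyond $m=o(n)$ hold for the in-sample bias correction but not for the population one. In both models, one regime also needs an invertibility assumption. We give counterexamples and prove the corrected statements.
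\end{abstract}

\section{Introduction}

A genome-wide association study (GWAS) reports the marginal association of each of many genetic variants with a trait. Mendelian randomization (MR) treats these variants as instrumental variables (IVs), and estimates the effects of several exposures on an outcome by regressing the outcome associations on the exposure associations \citep{burgess2015}. The resulting inverse-variance weighted (IVW) estimate is biased when the IVs are many and weak, because its regressors are measured with error. \citet{yang2023}, hereafter YLZ, studied this bias and its removal by a bias-corrected estimating equation (MRBEE). Their two main theorems, numbered 2 and 3, give the limit of IVW in four regimes and that of MRBEE in three.

The proof in YLZ is supported by ten lemmas and a preliminary theorem. It uses sub-Gaussian and sub-exponential calculus, concentration of sample covariance matrices, a normal approximation for each variant and the limit law of Wishart matrices. It then expands the two estimates separately. It also treats the estimation errors as independent of one another and of the genetic effects (Lemmas A.9 and A.10 there), which does not follow from the stated conditions.

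The closest related results take independent normal errors as an assumption. This is so for \citet{zhao2020} and \citet{ye2021} with one exposure, for the recent comparison by \citet{tse2026}, and for \citet{wu2025}, who allow several exposures with unequal instrument strength. \citet[Section 2.2]{zhao2020} noticed that the estimates for independent variants are slightly correlated, and \citet{xue2023} account for dependence between summary statistics in LD score regression. We know of no earlier complete proof for the individual-level model of YLZ.

Our first contribution is a reduction. Both estimates depend on the errors only through one linear and one quadratic statistic. When each statistic is given its own scale, the pair has a single normal limit whatever the relative growth of the number of IVs and the sample size (Theorem~\ref{t1}). All seven regimes then follow from Slutsky's theorem. With independent errors, Theorem~\ref{t1} takes one paragraph to prove. As in \citet{zhao2020} and \citet{wu2025}, the tool is the central limit theorem for independent summands.

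Our second contribution is a proof of Theorem~\ref{t1} under the conditions that YLZ state. We sum over individuals, who are independent, instead of over variants. Martingale arguments of this kind are classical for quadratic statistics \citep{hall1984}, and \citet{chao2012} used one for jackknife IV estimation. Here the argument needs a moment inequality and one variance identity, and none of the tools listed above. It also shows that the theorems of YLZ cannot be proved exactly as printed. We make three changes, and show by a counterexample that the printed statement fails without each of them.

Sections 2 and 3 state the results for IVW and MRBEE, with Theorems~\ref{t2} and~\ref{t3} numbered as in YLZ. Section 4 gives the counterexamples and Section 5 a discussion. All proofs are in the Appendix.

\section{Mendelian Randomization}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $|Y|_q=(\E\|Y\|^q)^{1/q}$. The relation $a\lesssim b$ means $a\le Kb$ with $K$ independent of the sample sizes, the number of IVs and any running index. The number of exposures $p$ and the causal effect $\theta\in\mathbb R^p$ are fixed. Put $\vt=(\theta^\top,-1)^\top$, and let $J=(I_p,0)$ be the $p\times(p+1)$ matrix that deletes the last coordinate.

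\subsection{Mendelian randomization model}
Individual $i$ has genotypes $g_i\in\mathbb R^m$, exposures $x_i=B^\top g_i+u_i$ and outcome $y_i=x_i^\top\theta+v_i$, where $B$ is an $m\times p$ matrix with rows $\beta_j^\top$. We stack the traits as
\[
z_i=(x_i^\top,y_i)^\top=\Gamma^\top g_i+e_i,\qquad \Gamma=(B,B\theta),\qquad e_i=(u_i^\top,\,u_i^\top\theta+v_i)^\top .
\]
The rows of $\Gamma$ are denoted by $\gamma_j^\top$. Note that $\Gamma\vt=0$.

\begin{condition}
The variables $g_{ij}$, $u_i$, $v_i$ and $\sqrt m\beta_j$ have mean zero and uniformly bounded eighth moments. Moreover:
\begin{itemize}
\item[(C1)] the $g_{ij}$ are independent with variance one;
\item[(C2)] the pairs $(u_i,v_i)$ are independent with a fixed common covariance matrix;
\item[(C3)] the $\sqrt m\beta_j$ are independent with a fixed positive definite covariance matrix $\Pb$;
\item[(C4)] these three families are independent of each other.
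\end{itemize}
\end{condition}
These are the conditions of YLZ, with sub-Gaussian tails relaxed to eighth moments.

\subsection{Mendelian randomization with GWAS summary data}
Exposure $s$ is measured on a cohort $\mathcal I_s$, and the outcome on a cohort $\mathcal I_0$. Let $n_s=|\mathcal I_s|$, $n_{st}=|\mathcal I_s\cap\mathcal I_t|$ and $n=\min_s n_s$. All limits are taken as $m,n\to\infty$. The sample overlap is encoded by the matrices
\[
D_i=\operatorname{diag}\Big(\frac{1\{i\in\mathcal I_1\}}{n_1},\dots,\frac{1\{i\in\mathcal I_p\}}{n_p},\frac{1\{i\in\mathcal I_0\}}{n_0}\Big).
\]
If $d_i$ is the largest entry of $D_i$, then
\begin{equation}\label{weights}
\sum_iD_i=I_{p+1},\qquad d_i\le 1/n,\qquad \sum_id_i^k\le(p+1)n^{1-k}\quad(k\ge1).
\end{equation}
The error covariance matrix used by YLZ is $\Sigma=\sum_iD_i\E(z_iz_i^\top)D_i$. We assume that the limits $\rho_{st}=\lim n\,n_{st}/(n_sn_t)$ exist, which is always true along a subsequence. Define
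\begin{gather*}
\Omega=\lim n\Sigma=\begin{pmatrix}\Pw&\pw\\ \pw^\top&\psi_{w_\alpha w_\alpha}\end{pmatrix},\qquad \psi_\theta=\vt^\top\Omega\vt,\\
\mu=J\Omega\vt=\Pw\theta-\pw,\qquad \Pbc=\psi_\theta\Pw+\mu\mu^\top .
\end{gather*}
By the formula for Gaussian fourth moments, $\Pbc$ is the covariance matrix of $J\zeta\zeta^\top\vt$ for $\zeta\sim\N(0,\Omega)$. YLZ write the same matrix with Kronecker products.

The summary statistics are $\hat\Gamma=(\hat B,\hat\alpha)=\Gamma+W$. We treat two models for them. Each comes with a correction matrix $\tS$ and a $p\times p$ matrix $\Lambda$.

\medskip\noindent
\textbf{Model I (independent errors).} The rows of $W$ are independent $\N(0,\Sigma)$ vectors, independent of $B$. This is how the proof in YLZ treats them. We put $\tS=\Sigma$ and $\Lambda=0$.

\medskip\noindent
\textbf{Model G (GWAS estimates).} The statistics are the marginal estimates $\hat\Gamma=\sum_ig_iz_i^\top D_i$. This is how YLZ define them. We put
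\[
\tS=\sum_iD_iz_iz_i^\top D_i,\qquad \Lambda_{st}=\theta_s\theta_t(\rho_{st}-\rho_{s0}-\rho_{t0}+\rho_{00}).
\]
Here $\Lambda=0$ if $\theta=0$ or if all cohorts coincide.

\subsection{Asymptotic behavior of IVW estimate}
The linear and quadratic statistics mentioned in the introduction are
\[
Z_1=\sqrt n\,B^\top W,\qquad Z_2=\frac n{\sqrt m}\,(W^\top W-m\tS).
\]

\begin{theorem}\label{t1}
Assume Condition 1 and either model, and let $m,n\to\infty$ at any relative rate. Then $Z_1$ and $Z_2$ are $O_P(1)$, $n(\tS-\Sigma)=O_P(m^{-1/2}+n^{-1/2})$, and
\[
\begin{pmatrix}Z_1\vt\\ JZ_2\vt\end{pmatrix}\toD
\N\left(0,\begin{pmatrix}\psi_\theta\Pb+\Pb\Lambda\Pb&0\\0&\Pbc\end{pmatrix}\right).
\]
\end{theorem}

The IVW estimate is $\ivw=(\hat B^\top\hat B)^{-1}\hat B^\top\hat\alpha$. Below, $c_0$ is a positive constant.

\begin{theorem}\label{t2}
Assume Condition 1 and either model.
\begin{enumerate}
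\item[(i)] If $m/\sqrt n\to0$, then $\sqrt n(\ivw-\theta)\toD\N(0,\psi_\theta\Pb^{-1}+\Lambda)$.
\item[(ii)] If $m/\sqrt n\to c_0$, then $\sqrt n(\ivw-\theta)\toD\N(-c_0\Pb^{-1}\mu,\psi_\theta\Pb^{-1}+\Lambda)$.
\item[(iii)] If $m/n\to c_0$, then $\ivw-\theta\toP-c_0(\Pb+c_0\Pw)^{-1}\mu$.
\item[(iv)] If $m/n\to\infty$ and $\Pw$ is invertible, then $\ivw\toP\Pw^{-1}\pw$.
\end{enumerate}
\end{theorem}

With $\Lambda=0$ these are the formulas of YLZ. They state (iv) with a generalized inverse, but their proof uses the ordinary inverse, and Section 4.3 shows that invertibility cannot be dropped. Their proof of (iv) also takes $m$ to grow like a power of $n$, which is not needed here.

\section{Bias-corrected Estimating Equation}

\subsection{Estimation of causal effect}
For a $(p+1)\times(p+1)$ matrix $Q$, let $\hat\theta(Q)$ be the solution $t$ of
\[
\hat B^\top(\hat Bt-\hat\alpha)-mJQ\,(t^\top,-1)^\top=0 .
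\]
YLZ state their theorem for $Q=\Sigma$. To compute MRBEE they use instead the summary statistics of $M$ null variants:
\[
\hat\Sigma=\frac1M\sum_{j=1}^M\hat\gamma_j^*\hat\gamma_j^{*\top},\qquad \hat\gamma_j^*=\sum_ig_{ij}^*D_iz_i .
\]
We take the $g^*_{ij}$ to satisfy the same conditions as the $g_{ij}$ and to be independent of all other variables. In Model G the conditional mean of $\hat\Sigma$ given the traits is $\tS$, so $\tS$ is the correction that the implemented method approximates.

\begin{theorem}\label{t3}
Assume Condition 1 and either model, and let $\bee=\hat\theta(\tS)$.
\begin{enumerate}
\item[(i)] If $m/n\to0$, then $\sqrt n(\bee-\theta)\toD\N(0,\psi_\theta\Pb^{-1}+\Lambda)$.
\item[(ii)] If $m/n\to c_0$, then $\sqrt n(\bee-\theta)\toD\N(0,\psi_\theta\Pb^{-1}+\Lambda+c_0\Pb^{-1}\Pbc\Pb^{-1})$.
\item[(iii)] If $m/n\to\infty$ and $m/n^2\to0$, then $(n/\sqrt m)(\bee-\theta)\toD\N(0,\Pb^{-1}\Pbc\Pb^{-1})$.
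\end{enumerate}
In Model G, all three statements also hold for $\hat\theta(\hat\Sigma)$ if $M/m\to\infty$, and (i) also holds for $\hat\theta(\Sigma)$.
\end{theorem}

In Model I this is exactly Theorem 3 of YLZ. In Model G it retains their rates and their whole range $m=o(n^2)$. Since $\|g_i\|^2\approx m$, subtracting $m\tS$ from $\hat\Gamma^\top\hat\Gamma$ essentially deletes the terms that pair an individual with itself. This is the idea of jackknife IV estimation \citep{angrist1999}.

\subsection{Population bias-correction terms}
It remains to describe $\hat\theta(\Sigma)$ in Model G when $m/n$ does not vanish. The next result supplies the correct limit. It is not used in proving Theorems~\ref{t1}--\ref{t3}. Let
\[
L=\sum_i(B^\top g_i+mJD_iz_i)\,z_i^\top D_i\vt,\qquad r=\frac{\sqrt n}{1+m/n}.
\]

\begin{theorem}\label{t4}
Assume Condition 1, Model G and $m/n^{3/2}\to0$. Then $r^2\{\cov(L)+mn^{-2}\Pbc\}$ is bounded. If it converges to $V$, then
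\[
r\{\hat\theta(\Sigma)-\theta\}\toD\N(0,\Pb^{-1}V\Pb^{-1}).
\]
\end{theorem}

\section{Counterexamples}
Take Model G with $p=1$ and $\theta=1$. Let the $g_{ij}$ be independent random signs, and let $\sqrt m\beta_j$, $u_i$ and $v_i$ be independent standard normal variables. All conditions of YLZ hold, with $\Pb=1$, $\var(x_i)=\cov(x_i,y_i)=2$ and $\var(y_i)=3$.

\subsection{Disjoint cohorts}
Let the cohorts be disjoint and of equal size. Then $\psi_\theta=5$ and $\Lambda=2$. The limiting variance in Theorems 2(i), 2(ii) and 3(i) is therefore $7$, where YLZ give $5$.

This can be checked directly. Given $B$, the variable $h_i=B^\top g_i$ is nearly standard normal, and $B^\top W\vt$ is the difference of two independent sample means, of $h_ix_i$ and of $h_iy_i$. The variances of these products tend to $3$ and $4$.

\subsection{One cohort with the population correction}
Let the cohorts coincide, and put $c=m/n$. Then $\psi_\theta=1$, $\Lambda=0$, $\Pbc=2$ and
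\[
L=-\frac1n\sum_i\{(1+c)B^\top g_i+cu_i\}v_i,\qquad n\var(L)=(1+c)^2+c^2 .
\]
If $c\to c_0$, Theorem~\ref{t4} gives $\sqrt n\{\hat\theta(\Sigma)-\theta\}\toD\N(0,1+4c_0+2c_0^2)$, where Theorem 3(ii) of YLZ gives the variance $1+2c_0$. If $m\sim n^{5/4}$, it gives $n^{1/4}\{\hat\theta(\Sigma)-\theta\}\toD\N(0,2)$, where their Theorem 3(iii) gives the rate $n^{3/8}$.

\subsection{A singular limit}
Let the cohorts be disjoint, with $m=n_0^2$ and $n_1=n_0^3$. Then $m/n\to\infty$ and $\Pw=0$, so the generalized inverse in Theorem 2(iv) of YLZ gives the limit $0$. However, $\E\|\hat B-B\|^2\lesssim m/n_1\to0$. Also $\hat B$ and $\hat\alpha$ are independent given $B$, so $\hat B^\top(\hat\alpha-B\theta)=O_P(n_0^{-1/2})$ by \eqref{bounds} below. Hence $\ivw\toP1$. The same argument applies in Model I.

\section{Discussion}
The gap between the two models has a simple source. In Model G, distinct variants satisfy $\cov(\hat\beta_{js},\hat\beta_{ks}\mid B)=\beta_{js}\beta_{ks}/n_s$. Each covariance is tiny, but together they are aligned with $B$, which is the direction that the estimating equation uses. The resulting term $\Lambda$ is akin to the excess variance of two-sample IV estimation described by \citet{inoue2010}.

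For one exposure and disjoint cohorts of equal size, the ratio of $\Lambda$ to $\psi_\theta\Pb^{-1}$ is the harmonic mean of the fractions of exposure and outcome variance explained by the IVs. It is small when these fractions are small, and equals $0.2$ at the values $0.3$ and $0.15$ simulated by YLZ. We have not examined their sandwich variance estimate or their pleiotropy test under Model G.

\appendix
\section{Proof}

\subsection{Preliminary lemmas}
We quote two textbook results. Both apply in particular to independent centered variables.

\begin{lemma}[Moment inequality]\label{mom}
If $Y_1,Y_2,\dots$ are martingale differences of fixed dimension and $q\ge2$ is fixed, then $|\sum_iY_i|_q^2\lesssim\sum_i|Y_i|_q^2$.
\end{lemma}
This is Burkholder's inequality \citep[Theorem 2.10]{hallheyde1980} followed by Minkowski's inequality.

\begin{lemma}[Central limit theorem]\label{clt}
Let $(Y_i)$ be a triangular array of real martingale differences, and let $\E_{i-1}$ denote expectation given the past. If $\sum_i\E Y_i^4\to0$ and $\sum_i\E_{i-1}Y_i^2\toP\sigma^2$ for a constant $\sigma^2\ge0$, then $\sum_iY_i\toD\N(0,\sigma^2)$.
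\end{lemma}
See \citet[Corollary 3.1 and the remarks after it]{hallheyde1980}. For independent summands this is Lyapunov's theorem.

\subsection{Specific lemmas}
This subsection is needed only for Model G. Put $\epsilon_B=\|B^\top B-\Pb\|+\sum_j\|\beta_j\|^4$. By (C3), $|\epsilon_B|_2\lesssim m^{-1/2}$, so $\epsilon_B\le m^{-1/4}$ with probability tending to one. We condition on $B$, and \emph{in this subsection $B$ is any nonrandom sequence with $\epsilon_B\le m^{-1/4}$}. All bounds are uniform over such sequences. A limit law that holds along each of them therefore also holds for random $B$.

Number the individuals in any order, and define
\[
X_i=(g_iz_i^\top-\Gamma)D_i,\qquad W_i=\sum_{k\le i}X_k,\qquad \tS_i=\sum_{k\le i}D_kz_kz_k^\top D_k,\qquad C_i=D_i\E(z_iz_i^\top)D_i .
\]
The $X_i$ are independent and centered, and their sum is $W$. Since $\E(z_iz_i^\top)=\Gamma^\top\Gamma+\cov(e_i)$, we have $\|C_i\|\lesssim d_i^2$ and
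\begin{equation}\label{Csum}
\Big\|\sum_iC_i-\Sigma\Big\|\lesssim\epsilon_B/n .
\end{equation}
For a nonrandom $m\times(p+1)$ matrix $F$,
\begin{equation}\label{var}
\var\tr(F^\top X_i)=\tr(F^\top FC_i)+\tr\{(\Gamma^\top FD_i)^2\}+\sum_j(\E g_{ij}^4-3)(FD_i\Gamma^\top)_{jj}^2 .
\end{equation}
Indeed, with $N=FD_i\Gamma^\top$, the variable equals $g_i^\top Ng_i+g_i^\top FD_ie_i$ up to a constant. These two terms are uncorrelated. Their variances are $\sum_j(\E g_{ij}^4-1)N_{jj}^2+\sum_{j<k}(N_{jk}+N_{kj})^2$ and $\tr\{FD_i\cov(e_i)D_iF^\top\}$, which add up to \eqref{var}.

\begin{lemma}[Moment bounds]\label{size}
Uniformly in $i$ and in nonrandom unit vectors $h\in\mathbb R^m$,
\begin{equation}\label{bounds}
|X_i^\top h|_4\lesssim d_i,\qquad |W_i^\top h|_4\lesssim n^{-1/2},\qquad |W_{i-1}^\top X_i|_4\lesssim d_i\sqrt{m/n},
\end{equation}
\begin{equation}\label{expand}
W_i^\top W_i-m\tS_i=\sum_{k\le i}(W_{k-1}^\top X_k+X_k^\top W_{k-1})+R_i,\qquad |R_i|_2=o(\sqrt m/n),
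\end{equation}
\begin{equation}\label{lln}
|W_i^\top W_i-m\tS_i|_2\lesssim\sqrt m/n,\qquad \Big|\tS_i-\sum_{k\le i}C_k\Big|_2\lesssim n^{-3/2}.
\end{equation}
\end{lemma}

\begin{proof}
We use Lemma~\ref{mom} and \eqref{weights} throughout. First, $|g_i^\top h|_8\lesssim1$, and hence $|z_i|_8\lesssim1$. The Cauchy--Schwarz inequality gives the first bound in \eqref{bounds}, and summing over individuals gives the second. Applied to the $m$ coordinate vectors, the second yields $|W_i|_4^2\lesssim m/n$. The third then follows from the first by conditioning on $W_{i-1}$.

Expanding the square gives \eqref{expand} with $R_i=\sum_{k\le i}D_kT_kD_k$, where
\[
T_k=(\|g_k\|^2-m)z_kz_k^\top-z_kg_k^\top\Gamma-\Gamma^\top g_kz_k^\top+\Gamma^\top\Gamma .
\]
The $T_k$ are independent, and $\E T_k=\sum_j(\E g_{kj}^4-2)\gamma_j\gamma_j^\top$ is bounded. Also $|T_k|_2\lesssim\sqrt m$, because $\big|\|g_k\|^2-m\big|_4\lesssim\sqrt m$. Thus $|R_i|_2\lesssim n^{-1}+\sqrt m\,n^{-3/2}=o(\sqrt m/n)$.

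The sum in \eqref{expand} has martingale differences of size $\lesssim d_k\sqrt{m/n}$, and $\tS_i$ has independent terms of size $\lesssim d_k^2$. This gives \eqref{lln}.
\end{proof}

\begin{lemma}[Joint asymptotic normality]\label{joint}
Let $\ell_i$ be centered real functions of $(g_i,u_i,v_i)$ with $|\ell_i|_4\lesssim\sqrt n\,d_i$ and $\sum_i\E\ell_i^2\to\sigma^2$. Then for every $a\in\mathbb R^p$,
\[
\sum_i\ell_i+a^\top JZ_2\vt\toD\N(0,\sigma^2+a^\top\Pbc a).
\]
\end{lemma}

\begin{proof}
Put $A=J^\top a\vt^\top+\vt a^\top J$, $F_i=(n/\sqrt m)W_{i-1}A$ and $q_i=\tr(F_i^\top X_i)$. By \eqref{expand}, $a^\top JZ_2\vt=\sum_iq_i+o_P(1)$. We apply Lemma~\ref{clt} to the martingale differences $\ell_i+q_i$. By \eqref{bounds},
\[
\sum_i\E(\ell_i+q_i)^4\lesssim n^2\sum_id_i^4\to0,\qquad\text{and}\qquad |F_i^\top h|_2\lesssim\sqrt{n/m}\quad\text{for }\|h\|=1 .
\]

By \eqref{bounds} and the Cauchy--Schwarz inequality, the columns of $\E(\ell_iX_i)$ have norm $\lesssim\sqrt n\,d_i^2$. Hence $\E_{i-1}(\ell_iq_i)=\tr\{F_i^\top\E(\ell_iX_i)\}$ has $L^1$ norm $\lesssim nd_i^2/\sqrt m$, and these cross terms sum to $o_P(1)$.

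Next, $\E_{i-1}q_i^2$ is given by \eqref{var} with $F=F_i$. Since $\|\Gamma\|\lesssim1$, the last two terms there have $L^1$ norm $\lesssim nd_i^2/m$. In the first term, \eqref{lln} allows us to replace $(n/m)W_{i-1}^\top W_{i-1}$ by $n\sum_{k<i}C_k$, at an $L^1$ cost that is $o(nd_i^2)$ uniformly in $i$. Therefore
\[
\sum_i\E_{i-1}q_i^2=n^2\sum_i\sum_{k<i}\tr(AC_kAC_i)+o_P(1)\toP\tfrac12\tr(A\Omega A\Omega)=a^\top\Pbc a .
\]
The limit uses \eqref{Csum}, the symmetry of the summand in $i$ and $k$, and the bound $n^2\sum_id_i^4\to0$ for the terms with $k=i$.
\end{proof}

\subsection{Proofs of theorems in section 2}

\begin{proof}[Proof of Theorem~\ref{t1}]
\emph{Model I.} Let $\zeta_j^\top$ be the rows of $\sqrt n\,W$. Then
\[
Z_1=\frac1{\sqrt m}\sum_j(\sqrt m\beta_j)\zeta_j^\top,\qquad Z_2=\frac1{\sqrt m}\sum_j(\zeta_j\zeta_j^\top-n\Sigma).
\]
The summands are centered, independent over $j$, and have bounded fourth moments. So both sums are $O_P(1)$, and Lyapunov's theorem applies to them jointly. The covariance matrices of $Z_1\vt$ and $JZ_2\vt$ tend to $\psi_\theta\Pb$ and $\Pbc$. The two vectors are uncorrelated because $B$ is centered and independent of $W$.

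\emph{Model G.} The three $O_P$ statements follow from \eqref{Csum}, \eqref{bounds} and \eqref{lln}. Condition on $B$ as in Section A.2, fix $b\in\mathbb R^p$, and take $\ell_i=\sqrt n\,b^\top B^\top X_i\vt$. Then $\sum_i\ell_i=b^\top Z_1\vt$ and $|\ell_i|_4\lesssim\sqrt n\,d_i$. We have $\Gamma D_i\vt=B\delta_i$, where
\[
\delta_{is}=\theta_s\Big(\frac{1\{i\in\mathcal I_s\}}{n_s}-\frac{1\{i\in\mathcal I_0\}}{n_0}\Big),\qquad n\sum_i\delta_i\delta_i^\top\to\Lambda .
\]
Formula \eqref{var} with $F=\sqrt n\,Bb\vt^\top$ gives
\[
\sum_i\E\ell_i^2=n\|Bb\|^2\sum_i\vt^\top C_i\vt+n\sum_i(b^\top B^\top B\delta_i)^2+O(\epsilon_B)\to b^\top(\psi_\theta\Pb+\Pb\Lambda\Pb)b .
\]
Lemma~\ref{joint} and the Cram\'er--Wold device finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Put $c=m/n$. We have $\hat B=B+WJ^\top$, $\hat B\theta-\hat\alpha=W\vt$ and $B^\top B\toP\Pb$. By Theorem~\ref{t1},
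\begin{equation}\label{HS}
\begin{aligned}
H&:=\hat B^\top\hat B-mJ\tS J^\top=\Pb+o_P(1)+O_P(\sqrt m/n),\\
S&:=\hat B^\top(\hat B\theta-\hat\alpha)-mJ\tS\vt=n^{-1/2}(Z_1\vt+\sqrt c\,JZ_2\vt).
\end{aligned}
\end{equation}
Since $m\tS=c\{\Omega+o_P(1)\}$,
\[
\ivw-\theta=-\big[H+c\{\Pw+o_P(1)\}\big]^{-1}\big[S+c\{\mu+o_P(1)\}\big].
\]
In (i) and (ii), the first bracket tends to $\Pb$, and $\sqrt n$ times the second equals $Z_1\vt+(m/\sqrt n)\mu+o_P(1)$. In (iii), the brackets tend to $\Pb+c_0\Pw$ and $c_0\mu$. In (iv), after division by $c$, they tend to $\Pw$ and $\mu$, and $\theta-\Pw^{-1}\mu=\Pw^{-1}\pw$. Slutsky's theorem gives each claim.
\end{proof}

\subsection{Proofs of theorems in section 3}

\begin{proof}[Proof of Theorem~\ref{t3}]
In all three regimes $m/n^2\to0$, so \eqref{HS} gives $H\toP\Pb$ and
\[
\sqrt n(\bee-\theta)=-H^{-1}(Z_1\vt+\sqrt c\,JZ_2\vt).
\]
Theorem~\ref{t1} yields (i) and (ii), and after division by $\sqrt c$ it yields (iii).

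Now consider Model G. Replacing $\tS$ by a matrix $Q$ adds $n\sqrt m(\tS-Q)$ to $Z_2$. For $Q=\Sigma$ and $c\to0$, this change is $O_P(1)$ by Theorem~\ref{t1}, so (i) is unaffected. For $Q=\hat\Sigma$, condition on the traits. The $\hat\gamma_j^*$ are then independent with second moment matrix $\tS$, and their fourth moments are $\lesssim(\tr\tS)^2$ by Lemma~\ref{mom}. Thus $\hat\Sigma-\tS=O_P(n^{-1}M^{-1/2})$, and the change in $Z_2$ is $O_P(\sqrt{m/M})=o_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
By Theorem~\ref{t1}, $m(\tS-\Sigma)=o_P(1)$. Also $L=B^\top W\vt+mJ\tS\vt$ and $\E L=mJ\Sigma\vt$. With $\tau=r\sqrt m/n\le1/2$, \eqref{HS} gives
\[
r\{\hat\theta(\Sigma)-\theta\}=-\{\Pb+o_P(1)\}^{-1}\{r(L-\E L)+\tau JZ_2\vt\}.
\]
Fix $b\in\mathbb R^p$ and write $rb^\top(L-\E L)=\sum_i\ell_i+\sum_j\eta_j$. Here $\ell_i$ is the $i$th term of $rb^\top L$, centered given $B$, and
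\[
\eta_j=rm\,b^\top J\sum_iD_i\{\gamma_j\gamma_j^\top-\E(\gamma_j\gamma_j^\top)\}D_i\vt .
\]
The $\eta_j$ are independent and centered, with $|\eta_j|_4\lesssim r/n\le m^{-1/2}$.

Before centering, $\ell_i$ is a quadratic form in $(B^\top g_i,u_i,v_i)$ with nonrandom coefficients of size $\lesssim r(d_i+md_i^2)\le\sqrt n\,d_i$. Given $B$, the second and fourth moments of $B^\top g_i$ differ from those of $\N(0,\Pb)$ by $O(\epsilon_B+\epsilon_B^2)$. Its third moments do not enter the variance, because $(u_i,v_i)$ is centered. Hence
\[
\sum_i\E(\ell_i^2\mid B)=s_n^2+O(\epsilon_B+\epsilon_B^2)
\]
for a bounded nonrandom sequence $s_n^2$. It follows that $r^2\var(b^\top L)=s_n^2+\sum_j\E\eta_j^2+o(1)$, which proves boundedness.

Every subsequence has a further subsequence along which $s_n^2\to\sigma_1^2$, $\sum_j\E\eta_j^2\to\sigma_2^2$ and $\tau\to\tau_0$. By Lemma~\ref{joint}, the conditional law of $\sum_i\ell_i+\tau b^\top JZ_2\vt$ given $B$ tends in probability to $\N(0,\sigma_1^2+\tau_0^2b^\top\Pbc b)$. The sum $\sum_j\eta_j$ is a function of $B$, and tends in law to $\N(0,\sigma_2^2)$ by Lemma~\ref{clt}. The characteristic function of the total therefore factorizes in the limit. The limit is centered normal with variance $\sigma_1^2+\sigma_2^2+\tau_0^2b^\top\Pbc b=b^\top Vb$, whichever subsequence was chosen. The Cram\'er--Wold device and Slutsky's theorem complete the proof.
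\end{proof}

\end{document}
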